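# SHARP EXPONENTS FOR UNIFORM STABILITY AND EULER'S METHOD UNDER CONTROL AND FIRST-ORDER STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear optimal control problems with finitely many control constraints and first-order state constraints. We assume that the reference control is continuous, the state constraints are initially inactive, the active constraints are linearly independent, and the second variation is coercive along all linearized trajectories. Nothing is assumed about junction points or strict complementarity. For analytic data, the optimal control is Lipschitz continuous in $L^\infty$ with respect to a finite-dimensional parameter, and Euler's method has uniform error $O(h)$. When the optimality system is of class $C^k$, both estimates hold with exponent $2k/(2k+1)$. Linear-quadratic examples show that no larger exponent is valid for this class, and that both first-order estimates can fail for $C^\infty$ data.

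**Key words.** stability, state constraints, control constraints, Euler approximation, complementarity systems, monotonicity formula

**AMS subject classifications.** 49K40, 49M25, 49N60, 90C31

## 1. Introduction.

This paper determines the stability in the uniform norm of solutions to

$$
\begin{aligned}
&\text{minimize } \int_I g(t,x,u,p)\,dt\\
&\text{subject to } \dot x=f(t,x,u,p),\quad x(0)=a,\quad K(t,x,u,p)\le 0,\quad S(t,x,p)\le 0,
\end{aligned}\tag{1}
$$

where $I=[0,1]$, $K$ and $S$ are vector-valued, and $p$ is a finite-dimensional parameter.

Dontchev and Hager [5] showed that the feasible set of a system with state and control constraints is stable under an independence condition. For optimal solutions they treated control constraints alone. Under coercivity, they obtained Lipschitz stability in $L^\infty$ and, for controls of bounded variation, an $O(h)$ error bound for Euler's method.

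With state constraints, independence and coercivity give first-order estimates in $L^2$ [6], [7], [11]. Since the control is Lipschitz in time [9], interpolation then gives the exponent $2/3$ in $L^\infty$. Smoother data do not improve this argument, because the control generally has corners at junction points.

We show that the smoothness of the data nevertheless determines the exponent. Assume a continuous reference control, independence, and coercivity, as stated precisely in (A1)–(A3) of § 5. Then the following estimates hold for the control in $L^\infty$.

| Data | Change in the control | Error of Euler's method |
|---|---|---|
| class $C^k$ | $O(\lvert p-q\rvert^{2k/(2k+1)})$ | $O(h^{2k/(2k+1)})$ |
| $C^\infty$ | every exponent below 1 | every order below 1 |
| analytic | $O(\lvert p-q\rvert)$ | $O(h)$ |

The exponent in the first row cannot be increased, and exponent 1 can fail in the second. Thus the first-order conclusions of [5, Theorems 5 and 6] extend to joint state and control constraints for analytic data, but not for smooth data.

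The reason is the following. Around any given time, at all but a bounded number of dyadic scales, a solution is as close to a smooth trajectory as Taylor's formula for the data permits. The difference of two solutions can be amplified only at the exceptional scales. It therefore satisfies the same interpolation inequality as a $C^k$ function.

Section 2 introduces an abstract complementarity system. Section 3 bounds the number of exceptional scales, and § 4 derives the uniform estimates. These are applied to problem (1) in § 5 and to Euler's method in § 6. Section 7 contains the examples. Related work is discussed in remarks following the results.

## 2. Abstract theory.

Throughout, $c$ is a generic positive constant and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. Split $\{1,\dots,\ell\}$ into a set $\mathcal S$ of state indices and a set $\mathcal C$ of control indices. For $z\in R^\ell$ write $\psi=z_{\mathcal S}$ and $\nu=z_{\mathcal C}$.

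A triple $(y,w,z)$ on $J=[\alpha,\beta]$, with $w,z\in L^2(J)$, is *complementary* if

$$
\begin{gathered}
\dot y=w_{\mathcal S},\quad y\ge0,\qquad w_{\mathcal C}\ge 0,\quad \nu\ge0,\quad w_{\mathcal C}\cdot\nu=0\quad\text{a.e.},\\
\text{each }\psi_i\text{ is nonincreasing on }(\alpha,\beta)\text{ and locally constant where }y_i>0 .
\end{gathered}\tag{2}
$$

Given $y(\alpha)\ge0$, let $\Omega_J$ be the closed convex set of $w\in L^2(J)$ with $w_{\mathcal C}\ge0$ and $y(\alpha)+\int_\alpha^t w_{\mathcal S}\ge 0$ on $J$. For a constant vector $b$, the variational inequality

$$
w\in\Omega_J,\qquad \langle z-(b,0),\,w'-w\rangle\ge0\quad\text{for all }w'\in\Omega_J \tag{3}
$$

is equivalent to (2) together with

$$
\psi(\beta-)\ge b,\qquad (\psi(\beta-)-b)\cdot y(\beta)=0. \tag{4}
$$

Indeed, nonnegative variations of $y$ in (3) show that $\psi(t)-b=\mu((t,\beta])$ for a nonnegative measure $\mu$. By Fubini's theorem, $\langle\psi-b,\dot\varphi\rangle=\int\varphi\,d\mu$ whenever $\varphi(\alpha)=0$. So the state part of (3) says that $\mu_i$ is carried by $\{y_i=0\}$. The control part is pointwise.

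We study the system

$$
\dot X=F(t,X,z,p),\qquad w=W(t,X,z,p),\qquad (y,w,z)\text{ complementary}, \tag{5}
$$

for $p$ near zero. Put $\Xi=(X,z)$ and $T=(F,W)$. In the *global problem*, (5) holds on $I$, the value $y(0)=y_0\ge0$ is fixed, (4) holds at $t=1$ with $b=0$, and $X$ satisfies fixed affine boundary conditions. We write $\Omega=\Omega_I$.

**(H1)** The map $T$ is defined for all $t\in I$ and all $\Xi$. For some $\kappa>0$,

$$
\begin{gathered}
|T(t,\Xi,p)-T(t',\Xi',p')|\le c\big(|\Xi-\Xi'|+|p-p'|+(1+|\Xi|)|t-t'|\big),\\
(W(t,X,z,p)-W(t,X,z',p))\cdot(z-z')\ge\kappa|z-z'|^2 .
\end{gathered}
$$

**(H2)** For $z,e\in L^2(I)$, the equation $\dot X=F(t,X,z,p)+e$ has a unique solution satisfying the boundary conditions. This solution is a Lipschitz function of $(z,e,p)$ with values in $C(I)$. The resulting map $z\mapsto\mathcal W(z,e,p)=W(\cdot,X,z,p)$ is strongly monotone on $L^2(I)$, uniformly in $e$ and $p$.

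A Lipschitz, strongly monotone map of a Hilbert space has an inverse with the same two properties. A variational inequality for such a map over a nonempty closed convex set has a unique solution. Hence the global problem has a unique solution $\Xi_p=(X_p,z_p)$. Adding the inequalities (3) for two parameters gives

$$
\|X_p-X_q\|_{L^\infty}+\|z_p-z_q\|_{L^2}\le c|p-q|. \tag{6}
$$

**(H3)** For some $r_1>0$, $T$ coincides on
$$\Gamma=\{(t,\Xi,p):\ t\in I,\ |\Xi-\Xi_0(t)|\le r_1,\ |p|\le r_1\}$$
with a map that is $C^k$ ($k\ge1$), or analytic, in a neighborhood of $\Gamma$. In that neighborhood $\nabla_zW$ is symmetric and positive definite.

The set $\Gamma$ is compact by Lemma 1 below. We assume (H1)–(H3) through § 4, and we put

$$
\gamma=\frac{2k}{2k+1},\ \ \chi=1\quad\text{in the }C^k\text{ case},\qquad \gamma=1,\ \ \chi=0\quad\text{in the analytic case}.
$$

**LEMMA 1.** *Every solution of (5) on $J$ is Lipschitz continuous, with $|\dot\Xi|\le c(1+|\Xi|)$. Each $z_i$ is locally constant in the interior of $J$ wherever $w_i\ne0$. In particular,*

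$$
w_i\dot z_i=\dot w_i\dot z_i=0\quad\text{a.e., for every }i. \tag{7}
$$

*Proof.* The vector $\nu(t)$ solves a strongly monotone complementarity problem, so it is a locally Lipschitz function of $(t,X(t),\psi(t))$. Hence $z$ and $w$ have locally bounded variation in the interior of $J$.

Their jumps satisfy $[z_i][w_i]\le0$. For a control index this follows from (2). For a state index, $[\psi_i]<0$ forces $y_i=0$, and hence $[w_i]\ge0$. By (H1), there are no jumps.

At an interior zero of $y_i$ we now have $w_i=0$. This and (2) give the second assertion.

On a compact interior subinterval, use $t+\operatorname{Var}z$ as the independent variable. Then $t,X,z,w$ are Lipschitz. We have $z_i'w_i'=0$ a.e., since $w_i'=0$ a.e. on $\{w_i=0\}$. By (H1),
$$0=z'\cdot w'\ge\kappa|z'|^2-c(1+|\Xi|)|z'|\,t' .$$
Thus $|z'|\le c(1+|\Xi|)t'$. This gives the bound on $\dot\Xi$, and Gronwall's inequality extends Lipschitz continuity to the endpoints. □

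We write $\Delta$ for the difference of two solutions.

**LEMMA 2.** *Two solutions of (5) on $J=[\alpha,\beta]$ satisfy*
$$
|J|^{-1/2}\|\Delta z\|_{L^2(J)}\le c\big(|\Delta z(\alpha)|+|\Delta z(\beta)|+\eta\big),\qquad \eta=\|\Delta X\|_{L^\infty(J)}+|\Delta p| .
$$
*The term at $\alpha$ may be omitted if $\Delta y(\alpha)=0$. The term at $\beta$ may be omitted if both solutions satisfy (4) with $b=0$.*

*Proof.* Let $m$ be the sum of the endpoint terms that are retained. We claim that
$$\int_J\Delta\psi_i\,\Delta w_i\le m\int_J|\Delta w_i|\quad\text{for }i\in\mathcal S .$$
By (2), $\Delta y_i\,d\Delta\psi_i\ge0$. Integration by parts therefore gives

$$
\int_J\Delta\psi_i\,\Delta w_i\le\big[\Delta\psi_i\,\Delta y_i\big]_\alpha^\beta. \tag{8}
$$

If $\Delta y_i$ has a zero in $J$, then $|\Delta y_i|\le\int_J|\Delta w_i|$. An omitted endpoint makes a nonpositive contribution to (8), so the claim follows.

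Otherwise the term at $\alpha$ is retained, and one of the two solutions has $y_i>0$ on $J$. Its $\psi_i$ is constant. Hence $\Delta\psi_i$ is monotone and is bounded by its endpoint values. If the term at $\beta$ is omitted, that constant is zero and $|\Delta\psi_i|$ is largest at $\alpha$. In either case $|\Delta\psi_i|\le m$, which proves the claim.

Since $\Delta\nu\cdot\Delta w_{\mathcal C}\le0$, (H1) now gives
$$\kappa\|\Delta z\|_{L^2}^2\le c(m+\eta)\int_J|\Delta z|+cm\eta|J|,$$
and the lemma follows. □

*Remark 1.* Lemma 1 is a version of Hager's regularity theorem [9]. We include a proof because it is needed for maps $T$ that are only Lipschitz.

## 3. Switching structure.

In this section $k\ge2$, or $T$ is analytic. We regard $t$ and $p$ as components of $X$.

For $B\subset\{1,\dots,\ell\}$, define a vector field $V_B$ near $\Gamma$ by
$$\dot X=F,\qquad \dot z_i=0\ \ (i\notin B),\qquad \tfrac{d}{dt}W_i=0\ \ (i\in B).$$
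It is well defined because the principal submatrices of $\nabla_zW$ are invertible. It is $C^{k-1}$, or analytic. An *arc* is an integral curve of one of these fields.

Choose $r_0\le1/2$ so that arcs through $\Gamma$ remain for time $r_0$ in a fixed compact subset of the neighborhood in (H3). Such arcs are uniformly bounded in $C^k$. We will decrease $r_0$ finitely many times.

**LEMMA 3.** *Let a vector field $V$ and a vector function $\varphi$ be analytic near a compact set. For every sufficiently large $n$ there is a constant $c$ with the following property. Along any integral curve that stays in the set for $0\le t\le r\le1$, $\varphi$ differs from its Taylor polynomial $\sum_{j<n}b_jt^j$ by at most $ct^n\sum_{j<n}|b_j|$.*

*Proof.* The ring of analytic germs at a point is Noetherian. Hence the ideals generated by the components of $\varphi,V\varphi,\dots,V^j\varphi$ stabilize as $j$ increases. By compactness, $|V^n\varphi|\le c\sum_{j<n}|V^j\varphi|$ on the set for each large $n$. Gronwall's inequality bounds the $n$th derivative along the curve by $c\sum_{j<n}|b_j|$. □

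Consider a solution in $\Gamma$ on $[t_0,t_0+r]$, where $r\le r_0$. We call a subinterval $t_0+[\alpha,\beta]$

- *short* if $\beta\le2\alpha$;
- *regular* if on it the solution is within $c\chi r^k$ of an arc through $\Gamma$.

The same terms are used to the left of $t_0$.

**LEMMA 4.** *There are constants $N_0$ and $c$, independent of the solution, $t_0$, and $r$, such that $[t_0,t_0+r]$ can be divided into at most $N_0$ intervals, each short or regular. The same holds for solutions on $[t_0-r,t_0]$.*

*Proof.* Reversing time and changing the signs of $\psi$ and $w_{\mathcal S}$ preserves (2), as well as the symmetry and positivity of $\nabla_zW$. So it suffices to treat the first case. Take $t_0=0$.

Suppose the indices are divided into sets $B,D,R$, with $w_B\equiv0$ and $z_D$ constant on $[0,r]$. We use induction on the size of $R$; the lemma is the case $B=D=\emptyset$. If $R$ is empty, the solution is an arc.

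Call an interval *reducible* if, for some $i\in R$, either $w_i\equiv 0$ or $z_i$ is constant on it. The induction hypothesis applies to such an interval, with its left endpoint as origin. An interval that is short for this later origin is also short for the origin $0$. It is therefore enough to divide $[0,r]$ into boundedly many short, regular, or reducible intervals.

By (2) and Lemma 1, an interval is reducible if one of the functions $y_i$, $w_i$, $\nu_i$ with $i\in R$ has no zero in its interior.

*Step 1. Reduction to a linear relation.* Differentiating $w_B=0$ gives
$$\dot\Xi=V_B(\Xi)+O(|\dot z_R|),\qquad \dot w_R=\varphi(\Xi)+M(\Xi)\dot z_R .$$
Here $\varphi=V_BW_R$. The matrix $M(\Xi)$ is a Schur complement in a principal submatrix of $\nabla_zW$, so it is symmetric and uniformly positive definite.

From now on, $y,w,z$ denote only the components with indices in $R$. Put
$$M=M(\Xi(0)),\qquad \zeta=z-(\psi(0),0),\qquad v=w-M\zeta .$$
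Let $\Xi^0$ be the integral curve of $V_B$ starting at $\Xi(0)$. Write the Taylor polynomial of $\varphi(\Xi^0(t))$ as $\sum_{d=1}^{k-1}d\,a_dt^{d-1}$. In the analytic case, $k$ denotes a fixed integer such that Lemma 3 applies with $n=k-1$ to all the pairs $(V_B,\varphi)$. Define

$$
A_{-1}=|y(0)|,\quad A_0=|w(0)|+|\nu(0)|,\quad A_d=|a_d|\ \ (1\le d<k),\quad A_k=\chi,
$$

and put $n(t)=\sum_{d=1}^kA_dt^{d-1}$. In both cases the Taylor remainder is $O(A_kt^{k-1}+t\,n(t))$.

Let $m(t)$ be the essential supremum of $|\dot\zeta|$ on $[0,t]$. Then $|\Xi-\Xi^0|\le ct\,m(t)$ and $\dot v=\varphi(\Xi^0)+O(t\,m(t))$. By (7), $|\dot\zeta|\le c|\dot v|$. Hence $m\le cn$ if $r_0$ is small, and

$$
|\dot\zeta|+|\dot w|\le c\,n(t),\qquad \dot v=\sum_{d=1}^{k-1}d\,a_dt^{d-1}+O\big(A_kt^{k-1}+t\,n(t)\big). \tag{9}
$$

If $n\equiv0$, the solution is an arc. Assume otherwise.

*Step 2. The dominant monomial.* Divide $(0,r)$ into at most $k+2$ intervals on each of which a single term $A_dt^d$, $-1\le d\le k$, is largest. On such an interval $(\alpha,\beta)$,
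$$
\sum_{j\ne d}A_jt^j\le c\rho(t)A_dt^d,\qquad \rho(t)=\frac\alpha t+\frac t\beta .
$$
Note that $t\le\rho(t)$ and $\int_\alpha^\beta\rho\,dt/t\le2$.

Let $\Lambda\ge2$ be a large constant. After discarding boundedly many short intervals, we are left with $J=(\Lambda\alpha,\beta/\Lambda)$, on which $\rho\le2/\Lambda$. Three cases are immediate.

- If $d=k$, then $|\Xi-\Xi^0|\le c\chi t^k$, so $J$ is regular.
- If $d=-1$, then $|y(t)-y(0)|\le c\rho A_{-1}$. The largest component of $y(0)$ stays positive, so $J$ is reducible.
- If $d=0$, then $|w(t)-w(0)|+|\nu(t)-\nu(0)|\le c\rho A_0$. Again $J$ is reducible.

There remains the case $1\le d<k$. Divide $y,w,\zeta,v$ by $A_d$, so that $|a_d|=1$. By (9), on $(\alpha,\beta)$ we have

$$
\begin{gathered}
v=a_dt^d+O(\rho t^d),\qquad \dot v=d\,a_dt^{d-1}+O(\rho t^{d-1}),\\
|y|\le ct^{d+1},\qquad |\zeta|+|w|\le ct^d,\qquad |\dot\zeta|+|\dot w|\le ct^{d-1}.
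\end{gathered}\tag{10}
$$

The constants $c$ here and below do not depend on $\Lambda$, or on the numbers $\varepsilon$ and $\theta_0$ still to be chosen.

*Step 3. A monotonicity formula.* Since $\zeta_{\mathcal S}\le0$, the function $Q=-y\cdot\zeta_{\mathcal S}$ is a sum of nonnegative terms. By (2), $\dot Q=-w\cdot\zeta$.

Put $E=\frac12\zeta\cdot M\zeta+v\cdot\zeta$. Then $v\cdot\zeta=2E+\dot Q$. By (7) and the symmetry of $M$, $\dot E=\dot v\cdot\zeta$. So (10) gives $t\dot E=d(2E+\dot Q)+O(\rho t^{2d})$, that is,

$$
\frac{d}{dt}\left(\frac{E}{t^{2d}}-d\,\frac{Q}{t^{2d+1}}\right)=d(2d+1)\frac{Q}{t^{2d+2}}+O\!\left(\frac\rho t\right). \tag{11}
$$

The expression in parentheses on the left is bounded. Thus $q=Q/t^{2d+1}$ satisfies $\int_\alpha^\beta q\,dt/t\le c$. Also $|t\dot q|\le c$.

It follows that, for small $\varepsilon>0$, the set $\{t\in J:q(t)>\varepsilon\}$ meets at most $c\varepsilon^{-2}$ dyadic intervals $[2^{-j-1},2^{-j}]$. Discard these short intervals, and let $J'$ be one of the boundedly many intervals that remain.

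*Step 4. Approximate homogeneity.* Put
$$Z=\zeta/t^d,\qquad U=w/t^d,\qquad \vartheta=\varepsilon^{1/3}+1/\Lambda.$$
Let $t\in J'$ and $i\in\mathcal S$. Since $y_i\ge0$ and $|\ddot y_i|\le ct^{d-1}$ on $[t/2,2t]$, Taylor's formula and (10) give $w_i^2\le ct^{d-1}y_i$. Hence $U_i^2|Z_i|\le cq\le c\varepsilon$. For control indices, $U_iZ_i=0$. Thus on $J'$,
$$\min(|U_i|,|Z_i|)\le c\vartheta\quad\text{for all }i,\qquad U=MZ+a_d+O(\vartheta).$$

So $Z(t)$ is within $c\vartheta$ of the solution of one of the nonsingular systems
$$(MZ+a_d)_i=0\ \ (i\in R'),\qquad Z_i=0\ \ (i\in R\setminus R'),\qquad R'\subset R .$$
The connected set $Z(J')$ is therefore covered by $2^\ell$ balls of radius $c\vartheta$. Hence $Z$ and $U$ oscillate by at most $c\vartheta$ on $J'$.

If $J'$ is not reducible, every $w_i$ and every $\nu_i$ has a zero in it. Then

$$
|U|+|Z_{\mathcal C}|\le c\vartheta\quad\text{on }J'. \tag{12}
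$$

*Step 5. Exact contact.* Assume (12) and put $b=M^{-1}a_d=-Z+O(\vartheta)$. Then $|b|\ge1/c$. Moreover $b_i\ge-c\vartheta$ for state indices, and $|b_i|\le c\vartheta$ for control indices.

Take $\theta_0$ small and put $\theta_{j+1}=\theta_j^3$. Then choose $\varepsilon$ and $\Lambda$ so that $c\vartheta\le\theta_{\ell+1}$. One of the intervals $(\theta_{j+1},\theta_j)$, $0\le j\le\ell$, contains no component of $b$. For that $j$, let $\theta=\theta_j$. The set $R^+=\{i:b_i\ge\theta\}$ is then a nonempty set of state indices, and $|b_i|\le\theta^3$ outside $R^+$.

Let $Y=\sum_{i\in R^+}b_iy_i$ and $\omega=\dot w/(d\,t^{d-1})$. By (10), $\omega$ is bounded and

$$
M^{-1}\omega=\frac{\dot\zeta}{d\,t^{d-1}}+b+O(\vartheta). \tag{13}
$$

Multiplying by $\omega$ and using (7), we get
$$\frac{\ddot Y}{d\,t^{d-1}}=\omega\cdot M^{-1}\omega+O(\theta^3).$$
Where $Y>0$, some $i\in R^+$ has $y_i>0$, and hence $\dot\zeta_i=0$. Then (13) gives $(M^{-1}\omega)_i\ge\theta/2$. For $\theta_0$ small, it follows that

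$$
\ddot Y\ge\theta^2t^{d-1}/c\quad\text{a.e. on }J'\cap\{Y>0\}. \tag{14}
$$

By (14), $Y$ cannot be positive between two of its zeros. Its zero set in $J'$ is thus an interval, possibly empty or a point. This interval is reducible, since $y_i\equiv0$ on it for $i\in R^+$.

At most two intervals remain. If one of them contained some $[t,2t]$, then (14) would give $\dot Y(2t)-\dot Y(t)\ge\theta^2t^d/c$. But (12) gives $|\dot Y|\le c\theta^3t^d$ there. This is impossible for small $\theta_0$, so both intervals are short. □

A *switching time* is a time near which the solution does not coincide with an arc.

**COROLLARY 1.** *In the analytic case, the number of switching times of a solution in $\Gamma$ is bounded independently of the solution.*

*Proof.* Suppose an interval of length $r_0$ contains a finite set $E_0$ of more than $8^n$ switching times. Divide the convex hull of $E_j$ into eight equal parts, and let $E_{j+1}$ consist of the points of $E_j$ in the most populated part. Each of $E_0,\dots,E_n$ has at least two points, and their diameters satisfy $d_{j+1}\le d_j/8$.

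Take $t_0\in E_n$. Each $E_j$ contains a point whose distance from $t_0$ lies in $[d_j/2,d_j]$. Apply Lemma 4 on both sides of $t_0$. A short interval contains at most one of these $n+1$ points. A regular interval can contain them only as endpoints. Hence $n+1\le4N_0$. □

*Remark 2.* Formula (11) is modeled on the monotonicity formula of Weiss [15] for the obstacle problem. Noetherian arguments such as Lemma 3 are classical; Sussmann [14] used one to bound the switchings of bang-bang controls. For the absence of accumulating switchings in certain linear complementarity systems, see Shen and Pang [13]. For nonanalytic data there may be infinitely many switchings, and Lemma 4 takes the place of finiteness.

## 4. Uniform estimates.

For $t_0\in I$ and $s\le r_0$, put
$$J_s=[t_0-s,t_0+s]\cap I,\qquad [v]_s=s^{-1/2}\|v\|_{L^2(J_s)}.$$
A *local solution* on $J_s$ is a solution of (5) such that $y(0)=y_0$ if $0\in J_s$, and such that (4) holds with $b=0$ if $1\in J_s$.

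**LEMMA 5.** *Two local solutions in $\Gamma$ on $J_r$, $r\le r_0$, satisfy*

$$
|\Delta z(t_0)|\le c\big([\Delta z]_r+\eta+\chi r^k\big),\qquad \eta=\|\Delta X\|_{L^\infty(J_r)}+|\Delta p|. \tag{15}
$$

*Proof.* For $k=1$ this follows from Lemma 1. Otherwise apply Lemma 4 to both solutions, on both sides of $t_0$. The distances from $t_0$ to all the division points cut $[0,r]$ into boundedly many intervals. For each such interval $[\alpha,\beta]$ with $\alpha>0$, we show that

$$
[\Delta z]_\alpha\le c\big([\Delta z]_\beta+\eta+\chi r^k\big). \tag{16}
$$

This is clear if $\beta\le2\alpha$. Suppose $\beta>2\alpha$, and let $J$ be one of the intervals $t_0\pm[\alpha,\beta]$ whose interior meets $I$. Then $J$ lies in a regular interval of each solution.

In the $C^k$ case, $\Delta z$ is within $cr^k$ of a polynomial of degree less than $k$ on $J$. In the analytic case, apply Lemma 3 to the product of the two vector fields. It gives a polynomial $\Pi$ of bounded degree with $|\Delta z-\Pi|\le c|J|\sup_J|\Pi|$ on $J$.

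Norms on polynomials of bounded degree are equivalent, and $|J|\ge\beta/2$. So in either case, for small $r_0$,

$$
\sup_J|\Delta z|\le c\big([\Delta z]_\beta+\chi r^k\big). \tag{17}
$$

Each endpoint of $J_\alpha$ either belongs to such an interval $J$ or is an endpoint of $I$. Lemma 2 therefore gives (16).

Iterate (16), and apply (17) to the last interval, for which $\alpha=0$. □

**THEOREM 1.** *Under (H1)–(H3), for $p$ and $q$ near zero,*
$$\|\Xi_p-\Xi_q\|_{L^\infty}\le c|p-q|^\gamma .$$

*Proof.* By (6) and Lemma 1, the functions $\Xi_p$ are uniformly Lipschitz and converge uniformly to $\Xi_0$. Hence they lie in $\Gamma$ for small $p$. By (6) and (15),
$$|z_p(t_0)-z_q(t_0)|\le c\big(|p-q|\,r^{-1/2}+\chi r^k\big).$$
Take $r=|p-q|^{2/(2k+1)}$ in the $C^k$ case, and $r=r_0$ in the analytic case. □

A discretization produces residuals that are not smooth. The next theorem allows for this.

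**THEOREM 2.** *Assume (H1)–(H3) in the $C^k$ case. Let $\tilde X$ satisfy the boundary conditions, let $(\tilde w,\tilde z)$ satisfy (3) for $\Omega$ with $b=0$, and suppose that*
$$|\dot{\tilde X}-F(t,\tilde X,\tilde z,0)|+|\tilde w-W(t,\tilde X,\tilde z,0)|\le\delta\quad\text{a.e.}$$
*If $\delta$ is small, then for every $t_0\in I$ and $s\in[\delta^3,\delta]$,*
$$\|\tilde X-X_0\|_{L^\infty}\le c\delta,\qquad [\tilde z-z_0]_s\le c\delta^\gamma .$$

*Proof.* The argument for (6) gives $\|\tilde X-X_0\|_{L^\infty}+\|\tilde z-z_0\|_{L^2}\le c\delta$.

Choose $n$ so that $r=2^ns$ lies between $\delta^{2/(2k+1)}$ and twice this number. Then $n\le c|\log\delta|$. Put $s_j=2^{-j}r$ and $\Xi^0=\Xi_0$.

For $1\le j\le n$ we construct a local solution $\Xi^j$ on $J_{s_j}=[\alpha,\beta]$. Prescribe $X(\alpha)=\tilde X(\alpha)$ and $y(\alpha)=\tilde y(\alpha)$. Take $b=\tilde\psi(\beta+)$ if $\beta<1$, and $b=0$ if $\beta=1$.

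The solution of the initial value problem for $X$ depends on $z$ with Lipschitz constant $O(s_j)$ in $L^2$. By (H1), the map $z\mapsto W(\cdot,X,z,0)$ is therefore Lipschitz and strongly monotone on $L^2(J_{s_j})$. So (3) has a solution, which defines $\Xi^j$. The restriction of $(\tilde w,\tilde z)$ satisfies the same variational inequality. Adding the two inequalities gives
$$[z^j-\tilde z]_{s_j}+\|X^j-\tilde X\|_{L^\infty}\le c\delta .$$
Consequently, on $J_{s_{j+1}}$,
$$[z^{j+1}-z^j]_{s_{j+1}}+\|X^{j+1}-X^j\|_{L^\infty}\le c\varepsilon_j,$$
where $\varepsilon_0=\delta r^{-1/2}$ and $\varepsilon_j=\delta$ for $j\ge1$.

We check by induction that all the $\Xi^j$ lie in $\Gamma$. If $\Xi^j$ does, then $\Xi^{j+1}$ is bounded at some point, so it is uniformly Lipschitz by Lemma 1. Hence $|\Xi^{j+1}-\Xi^j|\le c(\varepsilon_j+s_j)$ on $J_{s_{j+1}}$. The sum of these bounds tends to zero with $\delta$, which completes the induction.

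Lemma 5 now applies to each consecutive pair, and
$$|z^n(t_0)-z_0(t_0)|\le c\big(\delta r^{-1/2}+n\delta+r^k\big)\le c\delta^\gamma .$$
Finally, $z^n$ and $z_0$ oscillate by at most $cs$ on $J_s$, and $[z^n-\tilde z]_s\le c\delta$. □

*Remark 3.* Comparison with exact solutions on shrinking sets is a standard device in elliptic regularity; see, for example, [3].

## 5. Optimal control.

We return to (1). Define $G$ by
$$G_{\mathcal S}=-(S_t+S_xf),\qquad G_{\mathcal C}=-K .$$
Along a trajectory put $y=-S$ and $w=G$. The inequality constraints then say that $w\in\Omega$, with $y(0)=-S(0,a,p)$.

Let $H=g+\lambda\cdot f-z\cdot G$. The first-order conditions are

$$
\begin{gathered}
\dot x=H_\lambda,\quad x(0)=a,\qquad \dot\lambda=-H_x,\quad\lambda(1)=0,\qquad H_u=0,\\
w\in\Omega,\qquad \langle z,w'-w\rangle\ge0\quad\text{for all }w'\in\Omega .
\end{gathered}\tag{18}
$$

The usual measure multiplier $\mu$ of the state constraints is given by $\psi(t)=\mu((t,1])$.

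Let $(x^*,u^*,\lambda^*,z^*)$ be a bounded solution of (18) for $p=0$. We make three assumptions.

**(A1)** *Smoothness.* The control $u^*$ is continuous. Near the set $\{(t,x^*(t),u^*(t),0):t\in I\}$, the data are either analytic or *of class $C^k$*. The latter means that $f,g,K$ and their first derivatives in $(x,u)$ are $C^k$ functions of $(t,x,u,p)$, and that $S$ is $C^{k+2}$.

**(A2)** *Independence.* We have $S(0,a,0)<0$. At each $t\in I$, the gradients $\nabla_uG_i$ of the active constraints (those with $S_i=0$ or $K_i=0$) are linearly independent.

**(A3)** *Coercivity.* There is $\kappa>0$ such that
$$\int_I(x,u)^T\,\nabla^2_{(x,u)}H\,(x,u)\,dt\ge\kappa\|u\|_{L^2}^2$$
whenever $u\in L^2$, $\dot x=f_xx+f_uu$, and $x(0)=0$. All derivatives are evaluated along the reference solution.

**THEOREM 3.** *Assume (A1)–(A3). For $p$ near zero, (18) has a unique solution $(x_p,u_p,\lambda_p,z_p)$ in a fixed $L^\infty$ neighborhood of the reference solution. The pair $(x_p,u_p)$ is a strict local minimizer of (1) in $W^{1,\infty}\times L^\infty$. For $p$ and $q$ near zero,*
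$$\|x_p-x_q\|_{W^{1,\infty}}+\|u_p-u_q\|_{L^\infty}+\|\lambda_p-\lambda_q\|_{W^{1,\infty}}+\|z_p-z_q\|_{L^\infty}\le c|p-q|^\gamma ,$$
*where $\gamma=2k/(2k+1)$ for data of class $C^k$, and $\gamma=1$ for analytic data.*

*Proof.* We bring (18) into the form (5).

*Step 1. Making all constraints independent.* Divide $S_i$ by $|S_i(0,a,p)|$, so that $y(0)$ does not depend on $p$. This only rescales $\psi_i$ by a smooth factor.

Introduce controls $v\in R^\ell$ and states $\xi$ with $\dot\xi=v_{\mathcal S}$ and $\xi(0)=0$. Replace the constraints by $e^{\xi_i}S_i\le0$ and $e^{v_j}K_j\le0$, and add $\frac\sigma2|v|^2$ to $g$. Feasibility does not depend on $v$, so every local minimizer of the enlarged problem has $v=0$.

The new function $G$ has components $e^{\xi_i}(G_i-S_iv_i)$ and $e^{v_j}G_j$. Any solution of (18) extends to the enlarged problem with $v=0$, $\xi=0$, and costate $\psi_iy_i$ for $\xi_i$. This follows from $d(\psi_iy_i)=\psi_iw_i\,dt$ and (4).

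Along the reference solution, $\nabla_vG$ is diagonal, and its $i$th entry vanishes exactly when constraint $i$ is active. By (A2), the control gradient of the enlarged $G$ has full row rank at every $t$.

The second variation acquires the term $\sigma\|v\|_{L^2}^2$. Its other new terms are bounded by $c(\|u\|_{L^2}+\|v\|_{L^2})\|v\|_{L^2}$, with $c$ independent of $\sigma$. So (A3) persists for large $\sigma$.

We may therefore assume that $G_u$ has full row rank on $I$. The equation $H_u=0$ then shows that $z^*$ is continuous.

*Step 2. Eliminating the control.* Controls with small support in (A3) show that $H_{uu}$ is uniformly positive definite. Near the reference solution, we can thus solve $H_u=0$ for $u$ as a $C^k$ or analytic function of $(t,x,\lambda,z,p)$.

Let $\mathcal H$ be the resulting value of $H$, and put

$$
X=(x,\lambda),\qquad F=(\mathcal H_\lambda,-\mathcal H_x),\qquad W=-\mathcal H_z=G. \tag{19}
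$$

The map $T=(F,W)$ is $C^k$ or analytic. The matrix $\nabla_zW=G_uH_{uu}^{-1}G_u^T$ is symmetric and positive definite.

*Step 3. The linearization.* Let $\mathcal A$ be the self-adjoint operator on $L^2$ defined by the form in (A3). Let $\mathcal Bu=G_xx+G_uu$, where $x$ is the linearized state. The operator $\mathcal B$ is onto: a prescribed $w$ is produced by the feedback $u=G_u^T(G_uG_u^T)^{-1}(w-G_xx)$.

Linearize $T$ along $\Xi^*=(x^*,\lambda^*,z^*)$. For given $z$ and $e$, the boundary value problem for $X$ is the optimality system of a coercive unconstrained quadratic problem. It is therefore uniquely solvable, with a bounded solution operator.

With $e=0$ and homogeneous boundary conditions, the control satisfies $\mathcal Au=\mathcal B^*z$. Since $\mathcal B^*$ is bounded below,
$$\langle z,\mathcal Bu\rangle=\langle\mathcal Au,u\rangle\ge\kappa\|u\|_{L^2}^2\ge\|z\|_{L^2}^2/c .$$
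Hence the linearization satisfies (H2).

*Step 4. Extension.* Given $\varepsilon>0$, choose $r_1>0$ and a smooth matrix function $L(t)$ such that $|\nabla_\Xi T-L(t)|\le\varepsilon$ when $|\Xi-\Xi^*(t)|\le3r_1$ and $|p|\le r_1$. Choose a smooth curve within $r_1$ of $\Xi^*$. Let $\pi_t$ be the projection onto the ball of radius $2r_1$ centered at its value at $t$. Replace $T$ by

$$
T(t,\pi_t\Xi,p)+L(t)(\Xi-\pi_t\Xi). \tag{20}
$$

This map equals $T$ within distance $r_1$ of $\Xi^*$. It differs from the linearization by a map with Lipschitz constant at most $2\varepsilon$ in $\Xi$.

For small $\varepsilon$, (H1) follows directly. The boundary value problem in (H2) is solved by the contraction principle. The operator $\mathcal W$ differs from its linear counterpart by a map with Lipschitz constant $O(\varepsilon)$, so it is strongly monotone. By uniqueness $\Xi_0=\Xi^*$, and (H3) holds.

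Theorem 1 now gives existence, local uniqueness, and the estimate for $(x,\lambda,z)$. The functions $u,\dot x,\dot\lambda$ are Lipschitz functions of $(t,\Xi,p)$. Local minimality is proved in the Appendix. □

*Remark 4.* Malanowski [11] proved Lipschitz stability in $L^2$ with state and control constraints. For pure state constraints, Dontchev and Hager [6] obtained the exponent $2/3$ in $L^\infty$, and exponent 1 under an additional hypothesis on the contact set. Bonnans and Hermant [2] treat mixed constraints and state constraints of any order by shooting, assuming finitely many nontangential junction points. For $k=1$, Theorem 3 gives the known exponent. To our knowledge, the cases $k\ge2$ and the analytic case are new.

## 6. Euler's method.

Fix $p=0$, and let $h=1/N$ and $t_i=ih$. The discrete problem is

$$
\begin{aligned}
&\text{minimize } h\sum_{i=0}^{N-1}g(t_i,x_i,u_i)\\
&\text{subject to } x_{i+1}=x_i+hf(t_i,x_i,u_i),\quad x_0=a,\\
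&\qquad\qquad\ K(t_i,x_i,u_i)\le0,\quad S(t_{i+1},x_{i+1})\le0,\quad 0\le i<N .
\end{aligned}\tag{21}
$$

**THEOREM 4.** *Assume (A1)–(A3). For large $N$, (21) has a strict local minimizer $(x^h,u^h)$ with*
$$\max_i|x_i^h-x^*(t_i)|\le ch,\qquad \max_i|u_i^h-u^*(t_i)|\le ch^\gamma ,$$
*where $\gamma=2k/(2k+1)$ for data of class $C^k$, and $\gamma=1$ for analytic data.*

*Proof.* We discretize the enlarged problem of § 5. Its discrete local minimizers again have $v=0$.

Identify sequences with step functions, and let $P$ denote averaging over mesh intervals. Passing from $w$ to $Pw$ replaces $y$ by its linear interpolant. Hence $P\Omega\subset\Omega$.

*Step 1. The discrete optimality system.* Define $G^h_{\mathcal C}=-K$ and
$$G^h_{\mathcal S}(t,x,u)=-\frac{S(t+h,\,x+hf(t,x,u))-S(t,x)}{h}.$$
The inequalities in (21) say that the step function $w_i=G^h(t_i,x_i,u_i)$ belongs to $\Omega$.

The function $G^h$ and its first derivatives in $(x,u)$ are $C^k$, or analytic, in $(t,x,u,h)$, and $G^0=G$. Eliminating $u$ as before gives $\mathcal H^h$ and $T^h$, with $T^h=T+O(h)$. The discrete first-order conditions consist of the boundary conditions, the variational inequality in (18), and

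$$
\Big(\frac{X_{i+1}-X_i}{h},\,w_i\Big)=T^h(t_i,x_i,\lambda_{i+1},z_i). \tag{22}
$$

*Step 2. Existence and the $C^k$ estimate.* Let $e=(e^F,e^W)$ be a step function with $\|e\|_{L^\infty}\le h^{1/2}$. By (H2), there is a unique step function $z$ such that
$$w=P\mathcal W(z,e^F,0)+e^W$$
lies in $\Omega$ and satisfies $\langle z,w'-w\rangle\ge0$ for all step functions $w'\in\Omega$. This $z$ depends continuously on $e$. Since $P\Omega\subset\Omega$, the inequality holds for all $w'\in\Omega$. Let $X$ be the corresponding solution in (H2), and put $X_i=X(t_i)$.

Testing with $w'=0$ gives $\|z\|_{L^2}\le c$. Hence $\|X\|_{L^\infty}\le c$ and $\|z\|_{L^\infty}\le ch^{-1/2}$. By (H1), $T(\cdot,X,z)$ oscillates on each mesh interval by at most $ch(1+\|z\|_{L^\infty})$.

So Theorem 2 applies with $k=1$, $\delta=ch^{1/2}$, and $s=h$. Since $z$ is a step function, it shows that $(X,z)\to\Xi^*$ in $L^\infty$ as $h\to0$, uniformly in $e$. Therefore
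$$\hat e_i=T^h(t_i,x_i,\lambda_{i+1},z_i)-\big(PT(\cdot,X,z)\big)_i$$
is well defined and is $O(h)$.

By Brouwer's theorem, the map $e\mapsto\hat e$ has a fixed point. At that point (22) holds and the residuals are $O(h)$. Theorem 2 with $\delta=ch$ and $s=h$ gives the state estimate, and the control estimate in the $C^k$ case. Local minimality is proved in the Appendix.

*Step 3. A modified system for analytic data.* Denote the discrete solution by $(X^h,z^h,w^h)$, with $X^h$ interpolated linearly. Let bars denote values at the midpoint of a mesh interval. Then
$$t_i=\bar t-\tfrac h2,\qquad x_i=\bar x-\tfrac h2\mathcal H_\lambda+O(h^2),\qquad \lambda_{i+1}=\bar\lambda-\tfrac h2\mathcal H_x+O(h^2).$$
By Taylor's formula, the right side of (22) equals $\hat T(\bar t,\bar X,z_i)+O(h^2)$, where $\hat T=(\hat F,\hat W)$ is defined by (19) from
$$\hat{\mathcal H}=\mathcal H^h-\tfrac h2\big(\mathcal H_t+\mathcal H_x\cdot\mathcal H_\lambda\big).$$

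The map $\hat T$ is analytic and equals $T$ at $h=0$, and $\nabla_z\hat W$ is symmetric. After the extension (20), it satisfies (H1)–(H3) with $h$ as the parameter. Write $\hat{\mathcal W}(z)$ for its operator in (H2) with $e=0$.

By Theorem 1, its solution $(\hat X,\hat z,\hat w)$ is within $ch$ of the reference solution in $L^\infty$. By Lemma 1 and Corollary 1, this solution is uniformly Lipschitz and has boundedly many switching times.

We claim that

$$
P\hat{\mathcal W}(z^h)=w^h+O(h^2),\qquad P\hat{\mathcal W}(P\hat z)=P\hat w+O(h^2). \tag{23}
$$

Let $(X,z,w)$ be either $(X^h,z^h,w^h)$ or $(\hat X,P\hat z,P\hat w)$. Expand $\hat T$ on each mesh interval. The first-order terms have mean zero, so
$$P\hat T(\cdot,X,z)=(P\dot X,w)+O(h^2).$$
Thus the residual $e=\dot X-\hat F(\cdot,X,z)$ satisfies $e=O(h)$ and $Pe=O(h^2)$. Subtracting $\int_0^t(e-Pe)$ changes $X$ by $O(h^2)$, preserves its endpoint values, and leaves a residual $O(h^2)$. Now (H2) gives (23).

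*Step 4. The analytic estimate.* Put $\zeta=z^h-P\hat z$. Test the discrete variational inequality with $P\hat w$, and the modified one with $w^h$. This gives
$$\langle\zeta,\,w^h-P\hat w\rangle\le\langle\hat z,\,P\hat w-\hat w\rangle=-\langle\hat z-P\hat z,\ \hat w-P\hat w\rangle .$$

On a mesh interval without switching times, the modified solution is analytic, and for each $i$ either $\hat z_i$ or $\hat w_i$ is constant. Such an interval contributes nothing to the right side. Each of the boundedly many other intervals contributes $O(h^3)$.

Strong monotonicity and (23) therefore give
$$\|\zeta\|_{L^2}^2\le ch^3+ch^2\|\zeta\|_{L^2}.$$
Since $\zeta$ is a step function, $\|\zeta\|_{L^\infty}\le h^{-1/2}\|\zeta\|_{L^2}\le ch$. Hence $\|z^h-z^*\|_{L^\infty}\le ch$, and the control estimate follows. □

*Remark 5.* Dontchev [4] studied Euler's method for convex problems with state and control constraints. For nonlinear problems with pure state constraints, Dontchev and Hager [7] proved order 1 in $L^2$ and order $2/3$ in $L^\infty$. Bonnans and Festa [1] obtained order 1 in $L^\infty$ for first-order state constraints. They assume either a strong second-order condition, or a weaker one together with a scalar constraint and hypotheses on the junction points. Step 3 is backward error analysis for the symplectic Euler method [10], and Step 4 follows the pattern of Falk's estimate [8].

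## 7. Sharpness.

The exponents cannot be improved, even for convex problems with bound constraints.

**THEOREM 5.** *Let $k\ge1$ and $\gamma'>2k/(2k+1)$. There is a convex linear-quadratic problem with data of class $C^k$ that satisfies (A1)–(A3) and has the following properties. It has a scalar parameter, three controls, and the constraints $x_1\ge0$, $x_2\ge0$, $u_3\ge0$. Problems (1) and (21) have unique solutions, and*
$$
\limsup_{p\downarrow0}\frac{\|u_p-u^*\|_{L^\infty}}{p^{\gamma'}}=\infty,\qquad
\limsup_{h\to0}\frac{\max_i|u_i^h-u^*(t_i)|}{h^{\gamma'}}=\infty .
$$
*There is also such a problem with $C^\infty$ data for which both relations hold with $\gamma'=1$.*

*Proof. Step 1. The matrix.* Fix $L>6$ and put
$$
A_1=\begin{pmatrix}2&L^{-1}\\L^{-1}&2L^{-2}\end{pmatrix},\qquad A_2=\begin{pmatrix}2L^{-2}&L^{-1}\\L^{-1}&2\end{pmatrix}.
$$
Let $\sigma$ be the least number for which $\sigma A_1-A_2$ is positive semidefinite. Then $\sigma A_1-A_2=bb^T$ for some $b\in R^2$, and
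$$M=\begin{pmatrix}\sigma A_1&b\\b^T&1\end{pmatrix}$$
is positive definite. Take $\mathcal S=\{1,2\}$ and $\mathcal C=\{3\}$. If $w=Mz$, then $w_{\mathcal S}=\sigma A_1\psi$ when $\nu=0$, and $w_{\mathcal S}=A_2\psi$ when $w_3=0$.

*Step 2. The reference solution.* Divide $[0,1)$ into consecutive closed intervals $O_0,D_1,O_1,D_2,\dots$ with
$$
|O_j|=\begin{cases}\tau L^{-2j}/\sigma,&j\text{ even},\\ \tau L^{-2j},&j\text{ odd},\end{cases}\qquad |D_j|=\varepsilon\tau L^{-2j}.
$$
Here $\varepsilon>0$ will be chosen depending only on $L$, and $\tau$ makes the total length one.

Let $i(j)=1$ for even $j$ and $i(j)=2$ for odd $j$. Put $E_0=O_0$ and $E_j=O_{j-1}\cup D_j\cup O_j$. Let $m_j=(2L^{2k})^{-j}$ in the $C^k$ case, and $m_j=e^{-j^2}$ in the $C^\infty$ case. Using rescaled copies of finitely many smooth profiles, define the following functions.

- The function $y_i^*$ is a sum of nonnegative bumps, one for each $j$ with $i(j)=i$. The $j$th bump equals $m_jL^{-2j}$ on $E_j$. It is supported in $E_j$ and the adjacent thirds of the neighboring intervals $D_{j\pm1}$.
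- The function $\psi^*_{i(j+1)}$ decreases by $m_j$ in the middle third of $D_j$. Both components of $\psi^*$ are otherwise locally constant and tend to zero at $t=1$.
- For even $j$, $w_3^*$ has a nonnegative bump equal to $m_j$ on $O_j$, supported in $O_j$ and the adjacent thirds of its neighbors. For odd $j$, $\nu^*$ has such a bump. Both functions vanish elsewhere.

With $w^*_{\mathcal S}=\dot y^*$, these functions satisfy (2), and (4) with zero terminal multiplier.

Near $O_j$, the derivatives of order $n$ of $\varphi=w^*-Mz^*$ are $O(m_jL^{2jn})$. So $\varphi$, extended by zero for $t\ge1$, is $C^k$ or $C^\infty$, respectively. It is constant near $t=0$.

*Step 3. The problem.* Let $\theta\ge0$ be a nonzero smooth function supported in the interior of $O_0$, and let $\Lambda$ be a large constant. Put
$$\phi=\varphi(t)+\big(p+\Lambda(t^2/2-x_3)\big)\theta(t)\,(0,1,0)^T .$$
We minimize $\frac12\int_I(u-\phi)^TM^{-1}(u-\phi)\,dt$ subject to
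$$\dot x=(u_1,u_2,t),\quad x(0)=(y^*(0),0),\qquad x_1\ge0,\quad x_2\ge0,\quad u_3\ge0 .$$

Here $G=u$, and $x_3$ is not controlled. Thus the problem and its discretization are strongly convex in $u$, and (A1)–(A3) hold. Their solutions are characterized by (3) with $w=u$, $z=M^{-1}(u-\phi)$, and zero terminal multiplier. In particular, $u^*=w^*$.

In the continuous problem $x_3=t^2/2$, whereas Euler's method gives $t_i^2/2-ht_i/2$. So both the perturbed solution and the discrete solution satisfy

$$
\Delta w=M\Delta z+\delta\,\theta_1(t)(0,1,0)^T+e,\qquad |e|\le\varepsilon'\delta, \tag{24}
$$

where $\Delta$ is the difference from the reference solution. For the perturbed problem, $\delta=p$, $\theta_1=\theta$, and $e=0$. For Euler's method, $\delta=\Lambda h$, $\theta_1=t\theta/2$, and $|e|\le c(h+\Lambda h^2)$. We can make $\varepsilon'$ as small as we wish by taking $\Lambda$ large and then $h$ small.

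*Step 4. A recurrence.* We show that there are $c_1,c_2>0$ such that, for all $n\ge3$,

$$
\|\Delta z\|_{L^\infty}+\delta\le c_1m_n\quad\Longrightarrow\quad\delta\le c_2(6/L)^nm_n . \tag{25}
$$

Assume the left side, with $c_1$ small. For $1\le j\le n$, the function $\psi_{i(j+1)}$ cannot be constant in the middle third of $D_j$. Hence there is a point $s_j$ in that third where $y_{i(j+1)}=y^*_{i(j+1)}=0$. Put $s_{-1}=s_0=0$.

For $j\le n$, integration from $s_{j-1}$ gives $|\Delta y_{i(j)}|\le cc_1m_nL^{-2j}$ on $E_j$. So $y_{i(j)}>0$ on $E_j$, and $\Delta\psi_{i(j)}$ equals a constant $\Psi_j$ there. Similarly, on $O_j$ we have $\Delta\nu=0$ for even $j$, and $\Delta w_3=0$ for odd $j$.

Put $\Phi_j=L^{-j}\Psi_j$ and $\Phi_{-1}=0$. For $0\le j<n$,

$$
\int_{s_{j-1}}^{s_{j+1}}\Delta w_{i(j)}\,dt=0. \tag{26}
$$

By Step 1, and apart from the last two terms of (24), the intervals $O_{j-1}$ and $O_j$ contribute
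$$\tau L^{-j}\big(\Phi_{j-1}+\alpha_j\Phi_j+\Phi_{j+1}\big)$$
to (26), where $\alpha_0=2$ and $\alpha_j=4$ for $j\ge1$. The term containing $\theta_1$ contributes only when $j=1$.

The rest of the domain of integration consists of pieces that join some $O_l$, $l\in\{j-1,j\}$, to $s_l$ or $s_{l+1}$. On such a piece, one component of $\Delta\psi$ is constant, equal to $\Psi_l$ or $\Psi_{l+1}$. For the other component, $\Delta y_i$ vanishes at the far end, and $\Delta\psi_i$ equals the other of these constants at the end in $O_l$.

Inequality (8) remains valid for multipliers of bounded variation. On the piece it gives
$$\int\Delta z\cdot\Delta w\le(|\Psi_l|+|\Psi_{l+1}|)\int|\Delta w| .$$
By (24), the mean of $|\Delta w|$ over the piece is at most $c(|\Psi_l|+|\Psi_{l+1}|+\varepsilon'\delta)$, with $c$ depending only on $M$.

We now fix $\varepsilon$ so small that (26) implies

$$
\big|\Phi_{j-1}+\alpha_j\Phi_j+\Phi_{j+1}+\beta_j\delta\big|\le\tfrac1{10}\big(|\Phi_{j-1}|+|\Phi_j|+|\Phi_{j+1}|\big)+c\varepsilon'\delta L^{-j}. \tag{27}
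$$

Here $\beta_1=L\tau^{-1}\int\theta_1>0$, and all other $\beta_j$ vanish.

Let $\bar\Phi_j=\max(|\Phi_j|,|\Phi_{j+1}|)$. For $2\le j<n$, (27) gives $\bar\Phi_{j-1}\le6\bar\Phi_j+c\varepsilon'\delta L^{-j}$. Since $L>6$ and $\bar\Phi_{n-1}\le cL^{-n}m_n$, we obtain
$$\bar\Phi_1\le c(6/L)^nm_n+c\varepsilon'\delta .$$
The case $j=0$ of (27) gives $|\Phi_0|\le|\Phi_1|+c\varepsilon'\delta$. The case $j=1$ then gives $\beta_1\delta\le7\bar\Phi_1+c\varepsilon'\delta$. For small $\varepsilon'$, this proves (25).

*Step 5. Conclusion.* For large $n$, choose $\delta_n$ of the form $\Lambda/N$ with
$$c_2(6/L)^nm_n<\delta_n\le2c_2(6/L)^nm_n .$$
Then $\delta_n=o(m_n)$, so (25) forces $\|\Delta z\|_{L^\infty}\ge c_1m_n/2$. By (24), the error in the control is at least $m_n/c$. For Euler's method the same holds at the mesh points, because $u^*$ is Lipschitz.

In the $C^\infty$ case, $m_n/\delta_n\to\infty$. In the $C^k$ case,
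$$\frac{\log m_n}{\log\delta_n}\to\frac{\log(2L^{2k})}{\log(L^{2k+1}/3)},$$
which is less than $\gamma'$ when $L$ is large. □

*Remark 6.* Each switch of the control constraint changes the matrix that couples the two state constraints. The resulting loss of an $L^\infty$ bound resembles Meyers' example [12] for elliptic equations with discontinuous coefficients. Smoothness of the data limits how many such switches survive a perturbation of size $\delta$.

*Remark 7.* Our results do not cover state constraints of higher order, discontinuous reference controls, or second-order conditions weaker than (A3).

## Appendix: Local minimality.

**LEMMA 6.** *For small $p$ and $h$, the solutions of the first-order conditions constructed in §§ 5 and 6 are strict local minimizers.*

*Proof.* Let $C(u)$ be the cost and $w(u)$ the value of $G$ along the trajectory of $u$. Put $\mathcal L(u)=C(u)-\langle z_p,w(u)\rangle$. For feasible $u$, the variational inequality in (18) gives
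$$C(u)-C(u_p)\ge\mathcal L(u)-\mathcal L(u_p).$$

The functional $\mathcal L$ is $C^2$ near $u_p$ in $L^\infty$, and $\mathcal L'(u_p)=0$. Its second derivative at $u$ is the form in (A3), with coefficients evaluated along $u$, $z_p$, and the associated state and costate. For $u$ near $u_p$ and $p$ small, these coefficients are uniformly close to the reference ones. So the form is at least $\frac\kappa2\|\cdot\|_{L^2}^2$, and Taylor's formula gives
$$C(u)-C(u_p)\ge\tfrac\kappa4\|u-u_p\|_{L^2}^2 .$$

The discrete case is the same, with $G^h$ and $z^h$ in place of $G$ and $z_p$. The required coercivity comes from [5, Lemma 11]: if the coefficient matrices are continuous and (A3) holds, then the Euler discretization of that quadratic form is coercive, uniformly for small $h$. This property persists under uniformly small changes of the matrices. □

## REFERENCES

[1] J. F. BONNANS AND A. FESTA, *Error estimates for the Euler discretization of an optimal control problem with first-order state constraints*, SIAM J. Numer. Anal., 55 (2017), pp. 445–471.

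[2] J. F. BONNANS AND A. HERMANT, *Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 26 (2009), pp. 561–598.

[3] L. A. CAFFARELLI, *Interior a priori estimates for solutions of fully non-linear equations*, Ann. of Math., 130 (1989), pp. 189–213.

[4] A. L. DONTCHEV, *Error estimates for a discrete approximation to constrained control problems*, SIAM J. Numer. Anal., 18 (1981), pp. 500–514.

[5] A. L. DONTCHEV AND W. W. HAGER, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim., 31 (1993), pp. 569–603.

[6] ———, *Lipschitzian stability for state constrained nonlinear optimal control*, SIAM J. Control Optim., 36 (1998), pp. 698–718.

[7] ———, *The Euler approximation in state constrained optimal control*, Math. Comp., 70 (2001), pp. 173–203.

[8] R. S. FALK, *Error estimates for the approximation of a class of variational inequalities*, Math. Comp., 28 (1974), pp. 963–971.

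[9] W. W. HAGER, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim., 17 (1979), pp. 321–338.

[10] E. HAIRER, C. LUBICH, AND G. WANNER, *Geometric Numerical Integration*, 2nd ed., Springer-Verlag, Berlin, 2006.

[11] K. MALANOWSKI, *Stability and sensitivity of solutions to nonlinear optimal control problems*, Appl. Math. Optim., 32 (1995), pp. 111–141.

[12] N. G. MEYERS, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa, 17 (1963), pp. 189–206.

[13] J. SHEN AND J.-S. PANG, *Linear complementarity systems: Zeno states*, SIAM J. Control Optim., 44 (2005), pp. 1040–1066.

[14] H. J. SUSSMANN, *A bang-bang theorem with bounds on the number of switchings*, SIAM J. Control Optim., 17 (1979), pp. 629–651.

[15] G. S. WEISS, *A homogeneity improvement approach to the obstacle problem*, Invent. Math., 138 (1999), pp. 23–50.
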